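\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\Lay}{\operatorname{L}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Layers and reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The layer poset of an HDBSCAN hierarchy records the distances at which clusters change, and the cardinalities of those clusters. We show that two such posets suffice to recover a manifold. For any fixed density parameters $k<l$ with $l \geq 3$, the joint laws of the two layer posets of random samples of all sizes distinguish closed connected Riemannian manifolds with positive continuous densities, up to density preserving isometry. If $k=0$, they also distinguish compact geodesic spaces up to isometry, whatever measures of full support are used for sampling.

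For arbitrary compactly supported probability measures on $\R^{D}$, the number of posets that is needed depends on $D$. The joint laws for all sets of at most $2^{D+1}$ density parameters determine the measure up to isometry. Those for all sets of at most $j$ parameters do not, if $D \geq 4j+5$.
\end{abstract}

\section*{Introduction}

Fix a finite metric space $X$, a real number $s \geq 0$ and an integer $k \geq 0$. A point of $X$ is {\it $(s,k)$-core} if the closed ball of radius $s$ around it has more than $k$ points. Join two core points when their distance is at most $s$. The components of the resulting graph are the {\it $(s,k)$-clusters}. They are the path components of the degree Rips complex $L_{s,k}(X)$, and for $k=0$ they are the single linkage clusters.

For fixed $k$, the pairs $(s,C)$ in which $C$ is an $(s,k)$-cluster make up the HDBSCAN hierarchy $\Gamma_{k}(X)$ of \cite{CMS}, with $(s,C) \leq (t,C')$ if $s \leq t$ and $C \subseteq C'$. Jardine \cite{Jardine} calls $(s,C)$ a {\it layer point} if $C$ is not a cluster at any smaller distance. He proves stability results for the poset $\Lay_{k}(X)$ of layer points, and uses the cardinalities of clusters to sharpen them. Adamyk \cite{Adamyk} extends the theory to several parameters.

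A stable invariant can still forget most of the data, and this paper asks how much the layers remember. Label each layer point $(s,C)$ by the two numbers $s$ and $\vert C \vert$. The isomorphism class of the labelled poset is the {\it layer type} $\lambda_{k}(X)$. It has fewer than $2\vert X \vert$ vertices, and it does not name the points of $X$.
\medskip

Suppose that $M$ is a metric space with a probability measure $\mu$, and let $X_{n}$ be a sample of $n$ independent points of $M$. For a finite set $\kk$ of density parameters, say that two such spaces are {\it $\kk$-equivalent} if the family
\begin{equation*}
(\lambda_{k}(X_{n}))_{k \in \kk}
\end{equation*}
has the same law for both spaces, for every $n$.

The main result is Theorem \ref{th manifolds}. Fix $0 \leq k<l$ with $l \geq 3$. If two closed connected Riemannian manifolds with positive continuous densities are $\{k,l\}$-equivalent, then there is a Riemannian isometry between them which matches the densities. Thus two runs of HDBSCAN, with parameters that depend neither on the sample size nor on the manifold, retain the dimension, the diffeomorphism type, the metric and the density.

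The same holds if the manifolds are embedded in Euclidean space and the clustering uses Euclidean distance. The theorem also applies to continuous densities on $\R^{D}$ which vanish at infinity and are positive exactly on a connected set, such as finite Gaussian mixtures. Two $\{k,l\}$-equivalent densities of this kind differ by an isometry of $\R^{D}$ (Corollary \ref{cor densities}).

The recovery of the metric needs no smoothness. Theorem \ref{th geodesic} says that two compact geodesic spaces, with arbitrary probability measures of full support, are isometric if they are $\{0,l\}$-equivalent for some $l \geq 3$.
\medskip

The answer changes for spaces that need not be connected. Theorem \ref{th euclid} says that two compactly supported probability measures on $\R^{D}$ differ by an isometry if they are $\kk$-equivalent for all $\kk$ with $\vert \kk \vert \leq 2^{D+1}$. This gives a converse to stability for measures on a fixed ball (Corollary \ref{cor converse}). The bound has to grow with $D$: Theorem \ref{th lower} gives two non-isometric finite subsets of $\R^{4j+5}$ whose uniform measures are $\kk$-equivalent whenever $\vert \kk \vert \leq j$. Theorem \ref{th euclid} fails for branch points without cardinalities, even if all density parameters are used at once (Remark \ref{rem branch}).
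\medskip

The model for these results is Gromov's reconstruction theorem \cite{Gromov}, which recovers a metric measure space from the laws of the full distance matrices of its samples. Laws of smaller invariants of samples are studied in \cite{BGMP}, \cite{GM} and \cite{BGMNO}. The law of a single distance determines generic finite Euclidean configurations \cite{BK}, but it does not determine plane curves \cite{MN}.

Inverse problems for persistence are surveyed in \cite{OS}. Solomon, Wagner and Bendich \cite{SWB} recover a finite metric space from the persistence diagrams of many labelled subsets, and Beers et al.\ \cite{BHLLT} use rigidity theory to study when barcodes identify a generic point cloud. The consistency theorems for density based clustering \cite{CD}, \cite{RS} let $k$ grow with $n$. They recover the cluster tree of the density, which as an abstract tree is the same for all uniform distributions on closed connected manifolds of a given volume.
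\medskip

The proofs of Theorems \ref{th manifolds} and \ref{th geodesic} rest on the fact that $(\rho,k)$-clusters and $(3\rho/2,l)$-clusters need not be nested. The overlaps between them can encode a graph with cycles. Section 1 explains how cardinalities name the parts of a cluster, so that overlaps can be read from the layer types. Section 2 arranges points along a network of geodesics in $M$, in such a way that any arrangement in a second space $M'$ with the same overlaps gives an almost $1$-Lipschitz map to $M'$. Section 3 finds such an arrangement, and uses a moment argument to ensure that it does not collapse into a small part of $M'$. The Euclidean results are in Section 4.

These are uniqueness theorems. The proofs use events of very small probability, and they give no useful bound on sample size.

\section{Layer types}

A sample can repeat a point, so finite metric spaces are allowed to have distinct points at distance $0$. All measures on spaces $M$ are Borel probability measures of full support. The closed $r$-neighbourhood of a set $X$ is denoted by $B(X,r)$. A finite set is {\it $s$-connected} if any two of its points are joined by a chain in the set with steps of length at most $s$.

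\begin{lemma}\label{lem bijection}
Suppose that $\vert X \vert = \vert X' \vert$. Then $\lambda_{k}(X) = \lambda_{k}(X')$ if and only if some bijection $X \to X'$ matches the $(s,k)$-clusters of $X$ with those of $X'$, for all $s$.
\end{lemma}

\begin{proof}
Such a bijection induces an isomorphism of labelled posets. For the converse, we can assume that $\vert X \vert > k$, since otherwise there are no clusters.

The layer points whose clusters contain a given $x \in X$ form a chain. Assign $x$ to the least of them. The number of points assigned to a layer point is its cardinality minus the cardinalities of its immediate predecessors. An isomorphism of labelled posets is therefore covered by a bijection $X \to X'$. Finally, the $(s,k)$-clusters are the clusters of the maximal layer points with parameter at most $s$.
\end{proof}

In particular, $\lambda_{k}(X)$ determines the cardinalities of all $(s,k)$-clusters and the inclusions between them.

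Define the distance between the layer types of two $n$-point spaces to be the least $t$ for which some bijection and its inverse send each $(s,k)$-cluster into an $(s+t,k)$-cluster. Changing all distances in $X$ by at most $t$ moves $\lambda_{k}(X)$ by at most $t$. Laws of layer types are Borel measures for this metric.
\medskip

A sequence of positive integers $n_{1}, \dots, n_{m}$ is {\it $q$-sparse} if
\begin{equation*}
n_{v} > q + n_{v+1} + \dots + n_{m}
\end{equation*}
for $1 \leq v \leq m$. Write $n(T) = \sum_{v \in T} n_{v}$ for $T \subseteq \{1, \dots ,m\}$. For a $q$-sparse sequence and $0 \leq j \leq q$, the number $n(T)+j$ determines both $T$ and $j$.

A {\it configuration} in $M$ consists of {\it heavy sites} $z_{1}, \dots ,z_{m}$ and {\it light points} $y_{1}, \dots ,y_{q}$. Its $(s,k)$-clusters are formed by giving each heavy site a multiplicity greater than $k$, and each light point multiplicity $1$. They do not depend on the choice of multiplicities. The {\it symbol} of a cluster is the pair $(T,j)$, where $T$ is the set of indices of its heavy sites and $j$ is the number of its light points. The multiset of all symbols is the {\it $(s,k)$-pattern} of the configuration.

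From now until the end of Section 3, fix integers $0 \leq k<l$ with $l \geq 3$. Given $\rho>0$, the $(\rho,k)$-clusters are said to be of the {\it first kind}, and the $(3\rho/2,l)$-clusters are of the {\it second kind}. The {\it $\rho$-type} of a configuration is the pair of corresponding patterns.

A configuration $X$ is {\it $\rho$-stable} if
\begin{itemize}
\item[1)] its heavy sites are distinct from each other and from its light points, and
\item[2)] every configuration close enough to $X$ has the $\rho$-type of $X$, and consists of a single $(3\rho,l)$-cluster.
\end{itemize}

Suppose that $X'$ is a configuration in a second space, with the same numbers of heavy sites and light points as $X$. Say that $X'$ {\it follows} $X$ if one can assign to each cluster of $X$ of either kind a subset of $X'$ with the same symbol, such that
\begin{itemize}
\item[1)] the subsets of the first kind are $\rho$-connected and cover $X'$, and
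\item[2)] the subsets of the second kind are $(3\rho/2)$-connected.
\end{itemize}
This is a closed condition on $X'$. Call $X$ {\it full} if its clusters of the first kind cover it. Every configuration with the $\rho$-type of a full configuration $X$ follows $X$.

\section{Networks}

A {\it network} in a geodesic metric space is a finite union of geodesic segments, called edges, any two of which meet only in common endpoints. Here a geodesic segment is an isometric copy of a compact interval. The endpoints are the vertices.

\begin{lemma}\label{lem network}
Suppose that $G$ is a network and that $x,y$ are distinct points of the space. There is a geodesic $\gamma$ from $x$ to $y$ such that $G \cup \gamma$ is a network, whose vertices include $x$, $y$ and the vertices of $G$.
\end{lemma}

\begin{proof}
Start with any geodesic $\gamma$ from $x$ to $y$, and treat the edges $e$ of $G$ in turn. If $\gamma$ meets $e$, replace the part of $\gamma$ between its first and last points in $e$ by the corresponding subsegment of $e$. The length is unchanged, so $\gamma$ remains a geodesic, and $\gamma \cap e$ is now connected. The inserted piece meets each earlier edge in at most two points.

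At the end, $\gamma \cap G$ has finitely many components. Subdivide $G$, and add the closures of the components of $\gamma \setminus G$ as new edges.
\end{proof}

Say that a second metric $\bar d$ on a metric space $(M,d)$ is {\it tangent} to $d$ if it defines the same topology, and $d(x,y)/\bar d(x,y) \to 1$ as $d(x,y) \to 0$, uniformly on compact sets. Clusters and the neighbourhoods $B(X,r)$ are always formed with $d$.

\begin{lemma}\label{lem blueprint}
Suppose that $K \subseteq M$ is compact, that $o \in K$, and that $\bar d$ is a geodesic metric on $K$ which is tangent to $d$. Suppose that $(M',d')$ is locally compact, that $\bar d'$ is tangent to $d'$, and that $K' \subseteq M'$ is compact. Let $\epsilon > 0$.

Then there is a finite $\epsilon$-dense subset $S$ of $(K,\bar d)$ such that, for all sufficiently small $\rho$, there is a full $\rho$-stable configuration $X$ in $K$ with these properties:
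\begin{itemize}
\item[1)] The first heavy site is $o$, and every point of $S$ is a heavy site.
\item[2)] Suppose that a configuration $X'$ in $M'$ follows $X$ and has its heavy sites in $K'$. Write $x'$ for the site of $X'$ which corresponds to a heavy site $x$ of $X$. Then
\begin{equation*}
\bar d'(x',y') \leq \bar d(x,y) + \epsilon
\end{equation*}
for all $x,y \in S$, and every point of $X'$ is within $\bar d'$-distance $5\epsilon$ of some $x'$ with $x \in S$.
\end{itemize}
\end{lemma}

\begin{proof}
If $K$ is a point, use one heavy site. Otherwise, choose a finite $\epsilon$-dense set $S$ which contains $o$ and at least one other point.

By Lemma \ref{lem network}, there is a connected network which contains a geodesic between each pair of points of $S$, and has these points among its vertices. Choose a finite subset of this network which is $\epsilon$-dense for its path metric, and use Lemma \ref{lem network} to join each of its points to a nearest point of $S$. Then subdivide. The result is a connected network $G$ whose edges have length at most $\epsilon$, in which every point is joined to $S$ by a path of length at most $2\epsilon$.

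Take $0< \theta < 1/10$ such that $4\theta$ is less than the length of every edge. A further bound on $\theta$, depending only on $G$, $l$ and $\epsilon$, is imposed below. Let $\rho$ be small compared with $\theta$, and set
\begin{equation*}
h = (1-\theta)\rho, \qquad b = \theta + 5\rho/4.
\end{equation*}

Parametrize an edge by arc length as $[0,L]$. Place points as follows, where H denotes a heavy site and a number denotes that many light points:
\begin{equation*}
\begin{array}{c|ccccccc}
\text{position} & 0 & \theta & b & b+h & b+2h & b+3h & b+4h \\ \hline
\text{points} & \mathrm{H} & \mathrm{H} & \mathrm{H} & 1 & l-2 & 1 & \mathrm{H}
\end{array}
\end{equation*}
Do the same from the other end. Then fill each of the intervals
\begin{equation*}
[0,\theta], \qquad [b+4h,L-b-4h], \qquad [L-\theta,L]
\end{equation*}
with the least number of equally spaced heavy sites that makes the spacing at most $h$. Do this for all edges, with one heavy site at each vertex, to define $X$. The number $q$ of light points does not depend on $\rho$.
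\medskip

For small $\rho$, compactness implies that two points of $G$ at $d$-distance at most $2\rho$ either lie on a common edge, or lie within $\theta$ of a common vertex along $G$. Also, $d/\bar d$ is within $\theta/2$ of $1$ for points at $d$-distance at most $3\rho$. Along an edge, therefore, a step of length at most $h$ has $d$-length less than $\rho$, the gap between $\theta$ and $b$ has $d$-length strictly between $\rho$ and $3\rho/2$, and a step of length at least $2h$ has $d$-length greater than $3\rho/2$.

The balls of radius $\rho$ and $3\rho/2$ around a point at position $b+2h$ contain exactly $l$ light points and no heavy site. Such a point is $(\rho,k)$-core, and is not $(3\rho/2,l)$-core. The same holds at position $L-b-2h$. Every other point is within $\rho$ of a heavy site, and is core in both senses. The clusters are therefore as follows:
\begin{itemize}
\item First kind: the points within $\theta$ of a vertex along $G$, and the points in the part $[b,L-b]$ of an edge.
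\item Second kind: the points within $b+h$ of a vertex along $G$, and the points in the part $[b+3h,L-b-3h]$ of an edge.
\end{itemize}
This description depends only on strict inequalities. Moreover, $X$ is $(3\rho/2)$-connected, and every point is within $2\rho$ of a heavy site. Thus $X$ is full and $\rho$-stable.
\medskip

Suppose that $X'$ is as in 2). Each subset of the first kind contains a heavy site, so $X' \subseteq B(K',q\rho)$. This lies in a fixed compact set for small $\rho$. We can therefore assume that $\bar d' \leq (1+\theta)d'$ for pairs of points of $X'$ at $d'$-distance at most $3\rho/2$.

A cluster of $X$ on an edge of length $L$ has at most $L/h + c$ points, and a cluster at a vertex has at most $c(\theta/h+1)$ points, where $c$ depends only on $G$ and $l$. Sum along chains in the corresponding subsets of $X'$. There is a constant $C$, depending only on $G$ and $l$, such that the subset of the first kind for an edge has $\bar d'$-diameter at most $L+C\theta$, and both subsets for a vertex have $\bar d'$-diameter at most $C\theta$.

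The subset of the first kind for an edge shares a heavy site with the subset of the second kind at each end of the edge, namely the site for position $b$ or $L-b$. It follows that $\bar d'(x',y') \leq L + 3C\theta$ for the endpoints $x,y$ of the edge. It also follows that every point of $X'$ is within $\epsilon + 2C\theta$ of $x'$ for some vertex $x$.

Choose $\theta$ so that $3C\theta$ times the number of edges is at most $\epsilon$. For all vertices $x,y$, the distance $\bar d'(x',y')$ then exceeds the length of a shortest path from $x$ to $y$ in $G$ by at most $\epsilon$. Both claims of 2) follow from the choice of $G$.
\end{proof}

\section{Reconstruction}

A {\it density model} is a connected smooth Riemannian manifold $M$ without boundary, of dimension $D \geq 1$, together with a metric $d$ and a probability measure $\mu = f \cdot \vol$, such that
\begin{itemize}
\item[1)] the Riemannian distance is tangent to $d$,
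\item[2)] $f$ is continuous and positive, and $\{f \geq c\}$ is compact for all $c>0$, and
\item[3)] there is a constant $C$ such that $\mu(B(x,r)) \leq Cr^{D}$ for all $x$ and $r$.
\end{itemize}
A closed connected manifold with a positive continuous density is a density model, where $d$ is either the Riemannian distance or the Euclidean distance for a smooth isometric embedding. If $f$ is a continuous density on $\R^{D}$ which vanishes at infinity, then the set $\{f>0\}$ with Euclidean distance is a density model, provided that it is connected.

The next two lemmas move configurations from one space to another. In each, a countable set of positive numbers is excluded, and the remaining positive numbers are called {\it generic}.

\begin{lemma}\label{lem transfer1}
Suppose that $M$ and $M'$ are $\{k,l\}$-equivalent density models. Then they have the same dimension.

Suppose that $\rho$, $3\rho/2$ and $r \geq 3\rho$ are generic, that $X$ is a full $\rho$-stable configuration in $M$ with heavy sites $z_{v}$, and that $\eta>0$. Then there is a configuration $X'$ in $M'$ which follows $X$, such that
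\begin{equation*}
\mu'(B(X',r)) \geq \mu(B(X,r/2))
\end{equation*}
and $\vert f'(z'_{v}) - f(z_{v}) \vert < \eta$ for all $v$.
\end{lemma}

\begin{proof}
Exclude the atoms of the laws of the distance between two independent points of $M$ and of $M'$.

For $N>l$ and $x \in M$, let $W_{N,\delta}(x)$ be the probability that $x$ and $N-1$ independent points form a single $(\delta,k)$-cluster. These points must lie in $B(x,N\delta)$. Rescaling normal coordinates at $x$ shows that
\begin{equation}\label{eq blowup}
\lim_{\delta \to 0}\ \delta^{-D(N-1)}W_{N,\delta}(x) = c_{N}f(x)^{N-1}.
\end{equation}
Here $c_{N}>0$ is the Lebesgue measure of the set of $(N-1)$-tuples in $\R^{D}$ which, together with $0$, form a single $(1,k)$-cluster. The expression on the left is uniformly bounded, by condition 3).

The probability that $X_{N}$ is a single $(\delta,k)$-cluster is thus asymptotic to a positive multiple of $\delta^{D(N-1)}$. It is the same for $M$ and $M'$, so the dimensions agree, and so do the constants $c_{N}$.
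\medskip

Fix $m$ and $q$, and regard $M^{m+q}$ as the space of configurations. Let $P \subseteq M^{m+q}$ be defined by prescribing finitely many $(s,k)$-patterns and $(s,l)$-patterns, at generic values of $s$. Let $P'$ be defined in the same way for $M'$.

Take a $(q+l)$-sparse sequence $n_{1}, \dots ,n_{m}$, and a sample of size $n=q+\sum n_{v}$. Let $E_{\delta}$ be the event that there are $(\delta,k)$-clusters of cardinalities $n_{1}, \dots ,n_{m}$, and that in each prescribed clustering the cardinalities are the numbers $n(T)+j$ for the prescribed symbols $(T,j)$. This event depends only on $\lambda_{k}$ and $\lambda_{l}$, so it has the same probability for both spaces.

The event $E_{\delta}$ is a disjoint union of equally likely events, one for each choice of the index sets of the $m$ clusters. Make one choice. Condition on the first point $w_{v}$ of each of these sets and on the $q$ remaining points, and call this configuration $Y$. Almost surely, the points of $Y$ are distinct and no distance between them is a prescribed value of $s$. For small $\delta$, the conditional probability of the event is then $\prod_{v} W_{n_{v},\delta}(w_{v})$ if $Y \in P$, and is $0$ otherwise. For all $\delta$ it is at most $\prod_{v} \mu(B(w_{v},n\delta))^{n_{v}-1}$. Dominated convergence and (\ref{eq blowup}) give
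\begin{equation}\label{eq moments}
\int_{P} \prod_{v} f(w_{v})^{n_{v}-1}\, d\mu^{m+q}
= \int_{P'} \prod_{v} f'(w_{v})^{n_{v}-1}\, d(\mu')^{m+q}.
\end{equation}

A finite measure on an interval $(0,a]$ is determined by its moments of all sufficiently high orders: multiply it by a fixed power of the variable and apply the Weierstrass theorem. The densities are positive and bounded, and for fixed $n_{2}, \dots ,n_{m}$ equation (\ref{eq moments}) holds for all large $n_{1}$. We can therefore replace the first factor on each side by the indicator of any Borel condition on the density at $w_{1}$. The new equation holds for all large $n_{2}$, and we continue inductively.

It follows that, for all $m$ and $q$, the patterns of a random configuration at finitely many generic distances and the densities at its heavy sites have the same joint law for $M$ and $M'$.
\medskip

Now suppose that $X$ has $m$ heavy sites and $q$ light points. Let $A$ be the set of configurations $Y$ in $M$ which have the $\rho$-type of $X$, and whose density at site $v$ differs from $f(z_{v})$ by less than $\eta$ for all $v$. Define $A'$ in the same way for $M'$.

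Add $p$ new heavy sites to a configuration $Y$. A point within $r$ of a heavy site belongs to the $(r,k)$-cluster of that site. The new sites therefore lie outside $B(Y,r)$ if and only if no $(r,k)$-cluster contains both a new site and a point of $Y$, and this can be read from the $(r,k)$-pattern. In that case, the $\rho$-type of $Y$ is obtained by deleting the symbols which involve new sites. The equality of laws for $m+p$ heavy sites gives
\begin{equation*}
\int_{A} \bigl(1-\mu(B(Y,r))\bigr)^{p}\, d\mu^{m+q}
= \int_{A'} \bigl(1-\mu'(B(Y,r))\bigr)^{p}\, d(\mu')^{m+q}
\end{equation*}
for all $p \geq 0$. Thus $\mu(B(Y,r))$ has the same distribution on $A$ as $\mu'(B(Y,r))$ has on $A'$.

All configurations $Y$ near $X$ lie in $A$ and satisfy $B(Y,r) \supseteq B(X,r/2)$. They form a set of positive measure. Some $X' \in A'$ therefore satisfies the required inequality.
\end{proof}

There is no analogue of (\ref{eq blowup}) for a general measure. In its place we use one very large cluster, which marks the same part of the sample in both layer types.

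\begin{lemma}\label{lem transfer2}
Suppose that $k=0$, and that $M$ and $M'$ are compact and $\{0,l\}$-equivalent. Then there is a point $o \in M$ with the following property. If $\rho$, $3\rho/2$ and $r \geq 3\rho$ are generic, and $X$ is a full $\rho$-stable configuration in $M$ with first heavy site $o$, then some configuration $X'$ in $M'$ follows $X$ and satisfies
\begin{equation*}
\mu'(B(X',r)) \geq \mu(B(X,r/2)).
\end{equation*}
\end{lemma}

\begin{proof}
The probability $a_{i}$ that $X_{i}$ is $i^{-2}$-connected is positive, and is the same for both spaces. On this event $X_{i}$ has diameter at most $1/i$. Pass to a subsequence along which the conditional laws of its first point converge weakly, to $\nu$ on $M$ and to $\nu'$ on $M'$. Let $o$ be a point in the support of $\nu$. Exclude the atoms of the laws of the distance under $\mu \otimes \mu$, $\nu \otimes \mu$, $\mu' \otimes \mu'$ and $\nu' \otimes \mu'$.

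Suppose that $X$ has $m$ heavy sites and $q$ light points. Choose a $(q+l)$-sparse sequence $n_{2}, \dots ,n_{m}$, and set $N = q+n_{2}+ \dots +n_{m}$. Take a generic $\delta$ with $(N+1)\delta < \rho$, which is less than the distance from any heavy site of $X$ to any other point of $X$.

Let $A$ be the set of configurations $Y=(z,x_{1}, \dots ,x_{N})$ in $M$, with a single heavy site $z$, such that
\begin{itemize}
\item[a)] $\{z\}$ is a $(\delta,0)$-cluster, and there are $(\delta,0)$-clusters $C_{2}, \dots ,C_{m}$ with $n_{2}, \dots ,n_{m}$ points,
\item[b)] $Y$ is a single $(r,l)$-cluster, and
\item[c)] the clusters of $Y$ of both kinds have the same symbols as those of $X$, when $z,C_{2}, \dots ,C_{m}$ are read as the heavy sites.
\end{itemize}
Condition c) makes sense because each $C_{v}$ has more than $l$ points and diameter less than $\rho$, so that it lies in one cluster of each kind. Define $A'$ in the same way for $M'$.
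\medskip

Fix $p \geq 0$, and take a sample of size $i+N+p$ with $i$ large. Let $E_{i}$ be the event that the following hold:
\begin{itemize}
\item there is an $(i^{-2},0)$-cluster $Z$ with $i$ points,
\item the $(r,0)$-cluster and the $(r,l)$-cluster which contain $Z$ both have $i+N$ points, and so coincide, and
\item the clusters inside this set satisfy a) and c), with $Z$ in place of $z$.
\end{itemize}
The clusters which contain $Z$ are those with at least $i$ points, and the symbols in c) are determined by cardinalities. Thus $E_{i}$ depends only on $\lambda_{0}$ and $\lambda_{l}$.

Divide the probability of $E_{i}$ by $a_{i}$, and by the number of ways to split the indices into sets of sizes $i$, $N$ and $p$. The quotient is a conditional probability, given that the first $i$ points are $i^{-2}$-connected. It is the probability that the next $N$ points complete them to a set which satisfies a), b) and c), and that the last $p$ points are farther than $r$ from that set. Since the distances involved are generic, the quotient converges along the subsequence to
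\begin{equation*}
\int_{A} \bigl(1-\mu(B(Y,r))\bigr)^{p}\, d(\nu \otimes \mu^{N}).
\end{equation*}
These integrals therefore agree with those for $M'$, for all $p$. It follows that $\mu(B(Y,r))$ has the same distribution on $A$ as $\mu'(B(Y,r))$ has on $A'$.

Repeat site $v$ of $X$ exactly $n_{v}$ times, for each $v \geq 2$. All $Y$ near the resulting tuple lie in $A$ and satisfy $B(Y,r) \supseteq B(X,r/2)$. They form a set of positive measure, by the choice of $o$. Hence there is a $Y_{\delta} \in A'$ with $\mu'(B(Y_{\delta},r)) \geq \mu(B(X,r/2))$.

Let $\delta \to 0$ along a sequence for which $Y_{\delta}$ converges and the index sets of the clusters in a) and c) are constant. Each $C_{v}$ collapses to a point, which we take as heavy site $v$. The limit configuration $X'$ follows $X$, by c). The inequality passes to the limit because $Y \mapsto \mu'(B(Y,r))$ is upper semicontinuous.
\end{proof}

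\begin{lemma}\label{lem map}
Suppose that we are in one of the following situations:
\begin{itemize}
\item[1)] $M$ and $M'$ are $\{k,l\}$-equivalent density models, $K \subseteq M$ is a compact connected domain with smooth (possibly empty) boundary, $\bar d$ is the intrinsic metric of $K$, and $\bar d'$ is the Riemannian distance of $M'$.
\item[2)] $M$ and $M'$ are $\{0,l\}$-equivalent compact geodesic spaces, $K=M$, $\bar d = d$ and $\bar d'=d'$.
\end{itemize}
Then there is a $1$-Lipschitz map $\psi: (K,\bar d) \to (M',\bar d')$ with $\mu'(\psi(K)) \geq \mu(K)$. In the first case, $\psi$ can be chosen so that $f' \circ \psi = f$ on $K$.
\end{lemma}

\begin{proof}
In the first case, $\bar d$ is geodesic since $K$ is compact, and it is tangent to $d$ since the boundary is smooth. Set $c = \frac{1}{2}\min_{K} f$ and $K' = \{f' \geq c\}$, and take any $o \in K$. In the second case, set $k=0$ and $K'=M'$, and take $o$ from Lemma \ref{lem transfer2}.

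For each $\epsilon>0$, take the set $S$ of Lemma \ref{lem blueprint}. Choose a generic $r$ with $K \subseteq B(S,r/2)$, in such a way that $r \to 0$ with $\epsilon$. Then choose a sufficiently small $\rho \leq r/3$ with $\rho$ and $3\rho/2$ generic, and form the configuration $X$.

Apply Lemma \ref{lem transfer1} with $\eta = \min(\epsilon,c)$, or Lemma \ref{lem transfer2}. This gives a configuration $X'$ which follows $X$, has its heavy sites in $K'$, and satisfies
\begin{equation}\label{eq cover}
\mu'(B(X',r)) \geq \mu(K).
\end{equation}

Along some sequence $\epsilon \to 0$, the sets $\{(x,x') : x \in S\}$ have a Hausdorff limit in $K \times K'$. The limit projects onto $K$, and by Lemma \ref{lem blueprint} it is the graph of a $1$-Lipschitz map $\psi$. In the first case $f' \circ \psi = f$ by continuity. By Lemma \ref{lem blueprint} again, each neighbourhood of $\psi(K)$ eventually contains $B(X',r)$. Now use (\ref{eq cover}).
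\end{proof}

The remaining step is to compare these maps in the two directions, as in Gromov's Lipschitz order on metric measure spaces \cite{Gromov}.

\begin{theorem}\label{th manifolds}
Suppose that $0 \leq k<l$ and $l \geq 3$, and that the density models $M$ and $M'$ are $\{k,l\}$-equivalent. Then there is a Riemannian isometry $\psi$ from $M$ onto $M'$ with $f' \circ \psi = f$.
\end{theorem}

\begin{proof}
Write $\bar d$ and $\bar d'$ for the Riemannian distances. Exhaust $M$ by an increasing sequence of compact connected domains $K_{i}$ with smooth boundary, whose interiors cover $M$. Their intrinsic metrics decrease to $\bar d$. Let $\psi_{i}: K_{i} \to M'$ be given by Lemma \ref{lem map}.

The manifolds have the same dimension, and a $1$-Lipschitz map does not increase Hausdorff measure. Thus $\vol(E) \leq \vol(\psi_{i}^{-1}(E))$ for Borel sets $E \subseteq \psi_{i}(K_{i})$. Since $f' \circ \psi_{i} = f$, it follows that
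\begin{equation*}
\mu' \vert_{\psi_{i}(K_{i})} \leq (\psi_{i})_{\ast}(\mu \vert_{K_{i}}).
\end{equation*}
The measure on the left has mass at least $\mu(K_{i})$, so the two measures are equal. In particular, $(\psi_{i})_{\ast}(\mu \vert_{K_{i}}) \leq \mu'$.

On a fixed $K_{j}$, the maps $\psi_{i}$ with $i \geq j$ are equicontinuous and take values in the compact set $\{f' \geq \min_{K_{j}} f\}$. A subsequence therefore converges locally uniformly to a $1$-Lipschitz map $\psi: (M,\bar d) \to (M',\bar d')$, with $f' \circ \psi = f$ and $\psi_{\ast}\mu \leq \mu'$. Both are probability measures, so $\psi_{\ast}\mu = \mu'$.

Write $I(M)$ for the integral of $\arctan \bar d$ against $\mu \otimes \mu$. Then
\begin{equation*}
I(M') = \iint \arctan \bar d'(\psi(x),\psi(y))\, d\mu(x)\, d\mu(y) \leq I(M).
\end{equation*}
The hypotheses are symmetric in $M$ and $M'$, so equality holds. By continuity, $\psi$ preserves distances.

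The relation $f' \circ \psi = f$ implies that $\psi$ is proper. Its image is thus closed and has measure $1$, so $\psi$ is surjective. A distance preserving bijection of connected Riemannian manifolds is a Riemannian isometry, by the Myers--Steenrod theorem \cite{MS}.
\end{proof}

\begin{corollary}\label{cor densities}
Suppose that $f$ and $f'$ are continuous probability densities on $\R^{D}$ which vanish at infinity, and that $\{f>0\}$ and $\{f'>0\}$ are connected. If they are $\{k,l\}$-equivalent for some $0 \leq k<l$ with $l \geq 3$, then $f = f' \circ g$ for an isometry $g$ of $\R^{D}$.
\end{corollary}

\begin{proof}
A Riemannian isometry between connected open subsets of $\R^{D}$ is locally affine, and is therefore the restriction of an isometry of $\R^{D}$.
\end{proof}

\begin{theorem}\label{th geodesic}
Suppose that $M$ and $M'$ are compact geodesic spaces with probability measures of full support. If they are $\{0,l\}$-equivalent for some $l \geq 3$, then they are isometric as metric spaces.
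\end{theorem}

\begin{proof}
Lemma \ref{lem map} gives $1$-Lipschitz maps $\psi: M \to M'$ and $\psi': M' \to M$. Their images are closed and have measure $1$, so both maps are surjective. A surjective $1$-Lipschitz map from a compact metric space to itself is an isometry \cite[Theorem 1.6.15]{BBI}. This applies to $\psi' \circ \psi$, and so $\psi$ preserves distances.
\end{proof}

\begin{remark}
The condition $l \geq 3$ is needed for Lemma \ref{lem blueprint}. If $l \leq 2$, a point which is not core has at most one neighbour, and its removal cannot split a cluster. We do not know whether one density parameter is enough in Theorem \ref{th manifolds}, or whether the isometry of Theorem \ref{th geodesic} can always be chosen to preserve the measures.
\end{remark}

\section{Euclidean measures}

In this section the supports can be disconnected, and the measures can be singular or have atoms. We use Gromov's reconstruction theorem \cite[$3\frac{1}{2}.5$]{Gromov} in the following form: if the distance matrix of $p$ independent points has the same law in two compact metric measure spaces for every $p$, then there is a measure preserving isometry between their supports.

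\begin{theorem}\label{th euclid}
Suppose that $\mu$ and $\mu'$ are compactly supported probability measures on $\R^{D}$, which are $\kk$-equivalent for every set $\kk$ of at most $2^{D+1}$ density parameters. Then $\mu' = g_{\ast}\mu$ for an isometry $g$ of $\R^{D}$.
\end{theorem}

\begin{proof}
Let $M$ be the support of $\mu$. Fix $p \geq 2$, and write $Q$ and $Q'$ for the laws of the distance matrices of $p$ independent points. It suffices to show that $Q=Q'$, since an isometry between subsets of $\R^{D}$ extends to $\R^{D}$.
\medskip

\noindent
1)\ Fix $\epsilon>0$. Let $z_{1}, \dots ,z_{m}$ be a subset of $M$ of greatest cardinality whose mutual distances exceed $\epsilon$. Order it so that $z_{1}, \dots ,z_{e}$ is an affine basis of its affine span. Then $e \leq D+1$, and the distances $d(z_{u},z_{v})$ with $u \leq e$ determine the tuple up to an isometry of $\R^{D}$.

Say that an $m$-tuple $w$ in $\R^{D}$ is {\it $t$-close} if $\vert d(w_{u},w_{v}) - d(z_{u},z_{v}) \vert \leq t$ whenever $u \leq e$. By compactness, there is a $t_{0}>0$ such that every $t_{0}$-close tuple satisfies
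\begin{equation}\label{eq close}
d(w_{u},w_{v}) > \epsilon + t_{0}, \qquad \vert d(w_{u},w_{v}) - d(z_{u},z_{v}) \vert \leq \epsilon
\end{equation}
for all $u \neq v$.

Choose a $p$-sparse sequence $n_{1}, \dots ,n_{m}$ with sum $N$, and set
\begin{equation*}
\kk = \{0\} \cup \{n(T)-1 : \emptyset \neq T \subseteq \{1, \dots ,e\}\}, \qquad C = 4N(N+p)^{2}.
\end{equation*}
Then $\vert \kk \vert \leq 2^{D+1}$.

Let $\delta>0$ be small. Split each $N$-tuple into consecutive blocks of sizes $n_{1}, \dots ,n_{m}$. Let $A(t)$ be the set of $N$-tuples whose blocks are $\delta$-connected, and for which the first points $w_{v}$ of the blocks form a $t$-close tuple. Write $a(t)$ and $a'(t)$ for its measures under $\mu^{N}$ and $(\mu')^{N}$. For $t \leq t_{0}$, distinct blocks are more than $\epsilon$ apart.

Say that a point is {\it tame} for $x \in A(t)$ if it is farther than $\delta$ from all points of $x$, or coincides with all points of some block.
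\medskip

\noindent
2)\ Suppose that $x \in A(t)$ with $t + C\delta \leq t_{0}$, and that $X$ consists of $x$ and at most $p$ tame points $y_{i}$. Suppose that a tuple $X'$ in $\R^{D}$ of the same size has the same layer types as $X$ for all $k \in \kk$. Let $\beta: X \to X'$ be given by Lemma \ref{lem bijection} for $k=0$. We claim that $\beta(x) \in A(t+C\delta)$.

Each block of $x$ is a $(\delta,0)$-cluster or lies in a $(0,0)$-cluster. Its image, which we call a block of $X'$, is therefore $\delta$-connected.

Call $s>0$ {\it clear} if it is farther than $N\delta$ from all distances in $X$ and $X'$, including $0$. The numbers which are not clear have Lebesgue measure at most $C\delta$. For clear $s$, all points of a block have the same ball of radius $s$, and each ball contains all or none of any block.

For clear $s$ and $k \in \kk$, the number of $(s,k)$-core points of $X$ is thus $n(U)+j$, where $U$ is the set of core blocks and $0 \leq j \leq p$. This number is determined by $\lambda_{k}$, so $U$ is the same for $X$ and $X'$.

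Let $T_{v}$ be the set of $u \leq e$ with $d(w_{u},w_{v}) \leq s$. The ball of radius $s$ around $w_{v}$ has $n(T_{v})+j$ points, where $0 \leq j \leq p+n_{e+1}+ \dots +n_{m}$. The sums $n(T)$ for distinct subsets $T$ of $\{1, \dots ,e\}$ differ by more than this bound on $j$. Block $v$ is therefore $(s,n(T)-1)$-core if and only if $n(T_{v}) \geq n(T)$. It follows that $T_{v}$ is the same for $X$ and $X'$.

For $u \leq e$, then, no clear number lies between $d(w_{u},w_{v})$ and $d(\beta w_{u},\beta w_{v})$. This proves the claim.

Suppose in addition that $X \subseteq M$. By the maximality of $m$, each $y_{i}$ is within $\epsilon$ of some $w_{v}$. Then $\beta y_{i}$ and $\beta w_{v}$ are joined by a chain without repetitions, with steps of length at most $\epsilon$. At most $2p$ steps involve points outside $\beta(x)$, and the other steps stay inside blocks. Thus
\begin{equation*}
d(\beta y_{i},\beta w_{v}) \leq 2p\epsilon + N^{2}\delta \leq (2p+1)\epsilon.
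\end{equation*}
With (\ref{eq close}), this gives
\begin{equation}\label{eq distortion}
\vert d(\beta y_{i},\beta y_{j}) - d(y_{i},y_{j}) \vert \leq (4p+6)\epsilon.
\end{equation}
\medskip

\noindent
3)\ Couple samples $X$ and $X'$ of the same size from $\mu$ and $\mu'$, so that their layer types agree for all $k \in \kk$. The bijection $\beta$ matches the orderings of $X$ with those of $X'$. Count the orderings which satisfy the conditions of 2), and take expectations.

For samples of size $N$, with the measures interchanged, this gives $a'(t) \leq a(t+C\delta)$ when $t+C\delta \leq t_{0}$.

Let $F$ be a closed set of $p \times p$ matrices, and let $F^{+}$ be its closed $(4p+6)\epsilon$-neighbourhood for the maximum norm. Let $b(t)$ be the probability that $x \in A(t)$ and that one of $p$ further independent points is not tame, when all points are drawn from $\mu$. For samples of size $N+p$, the count and (\ref{eq distortion}) give
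\begin{equation}\label{eq count}
a(t)Q(F) - b(t) \leq a'(t+C\delta)Q'(F^{+}) \leq a(t+2C\delta)Q'(F^{+}),
\end{equation}
provided that $t+2C\delta \leq t_{0}$.
\medskip

\noindent
4)\ The ball $B(z_{v},t_{0}/4)$ has positive measure, and can be cut into $O(\delta^{-D})$ pieces of diameter at most $\delta$. Putting block $v$ in the heaviest piece shows that $a(t_{0}/2) \geq c\delta^{DN}$, where $c>0$ does not depend on $\delta$.

The interval $[t_{0}/2,t_{0}]$ contains $J = \lfloor t_{0}/(4C\delta) \rfloor$ consecutive steps of length $2C\delta$, and $a \leq 1$. One of these steps therefore starts at a number $t=t(\delta)$ with
\begin{equation}\label{eq ratio}
1 \leq \frac{a(t+2C\delta)}{a(t)} \leq (c\delta^{DN})^{-1/J}.
\end{equation}
The right side tends to $1$ as $\delta \to 0$.

We show that $b(t)/a(t) \to 0$ for this choice. Fix $\eta>0$, and let $H$ be the finite set of atoms of $\mu$ of mass at least $\eta$. For small $\delta$, every ball of radius $N\delta$ has mass at most $\eta$ outside $H$.

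Call $x \in A(t)$ {\it bad} if some block $v$ comes within $\delta$ of some $\xi \in H$ without having all of its points equal to $\xi$. Such a block lies in $B(\xi,N\delta)$, and replacing it by $(\xi, \dots ,\xi)$ gives an element of $A(t+2C\delta)$. For given $v$ and $\xi$, the bad tuples therefore have measure at most
\begin{equation*}
\frac{\mu(B(\xi,N\delta))^{n_{v}} - \mu(\{\xi\})^{n_{v}}}{\mu(\{\xi\})^{n_{v}}}\; a(t+2C\delta),
\end{equation*}
which is $o(a(t))$ by (\ref{eq ratio}). If $x$ is not bad, the points which are not tame lie in the sets $B(w_{v},N\delta) \setminus H$, and have measure at most $m\eta$. Thus $\limsup b(t)/a(t) \leq pm\eta$, and $\eta$ is arbitrary.

Divide (\ref{eq count}) by $a(t)$ and let $\delta \to 0$, to find that $Q(F) \leq Q'(F^{+})$. Then let $\epsilon \to 0$. We have $Q(F) \leq Q'(F)$ for all closed sets $F$, so the probability measures $Q$ and $Q'$ are equal.
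\end{proof}

\begin{corollary}\label{cor converse}
Suppose that $\mu$ and $\mu_{1},\mu_{2}, \dots$ are probability measures on a fixed closed ball of $\R^{D}$. Then the following are equivalent:
\begin{itemize}
\item[1)] There are isometries $g_{i}$ of $\R^{D}$ such that $(g_{i})_{\ast}\mu_{i}$ converges weakly to $\mu$.
\item[2)] For all $n$ and all $\kk$ with $\vert \kk \vert \leq 2^{D+1}$, the law of $(\lambda_{k}(X_{n}))_{k \in \kk}$ for $\mu_{i}$ converges weakly to the law for $\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
Layer types are continuous functions of distance matrices, so 1) implies 2). If 2) holds, then every weak limit point of the sequence $\mu_{i}$ is an isometric image of $\mu$, by the same continuity and Theorem \ref{th euclid}. The probability measures on the ball form a compact space, so the Prokhorov distance from $\mu_{i}$ to the set of isometric images of $\mu$ tends to $0$.
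\end{proof}

The next construction compares the trivial and twisted double covers of a cycle. The device of moving a twist to a place where it is not observed is familiar from the work of Cai, F\"urer and Immerman \cite{CFI}.

\begin{theorem}\label{th lower}
For each $j \geq 1$, there are two non-isometric sets of $4j+6$ points in $\R^{4j+5}$ whose uniform measures are $\kk$-equivalent for every set $\kk$ of at most $j$ density parameters.
\end{theorem}

\begin{proof}
Let $V = \{0,1, \dots ,2j+2\}$, with the cycle whose edges are the pairs $\{i-1,i\}$ and $\{0,2j+2\}$. Number the pairs $u<v$ by $c(u,v) = \binom{v}{2}+u+1$. Then the pairs in $\{0, \dots ,i\}$ come before all others, and $\{i-1,i\}$ is the last of them.

Let $\sigma$ assign a sign $\pm 1$ to each edge of the cycle, and $0$ to all other pairs. Define a metric on $V \times \{\pm 1\}$ by $d((v,1),(v,-1))=1$ and
\begin{equation*}
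d((u,a),(v,b)) = 1 + \eta\,(3c(u,v) + ab\,\sigma_{uv})
\end{equation*}
for $u<v$. For small $\eta>0$, this is a small perturbation of a regular simplex. Its Gram matrix at a vertex is positive definite, so it embeds isometrically in $\R^{4j+5}$.

Let $M$ be the space for which all signs are $+1$, and let $M_{e}$ be the space for which only the edge $e$ has sign $-1$. The pairs with $ab\,\sigma_{uv}=1$ can be recognized from their distances. They form two cycles in $M$ and one cycle in $M_{e}$, so these spaces are not isometric. On the other hand, any two of the spaces $M_{e}$ are related by an isometry which commutes with the projections to $V$: reverse the second coordinate over one of the arcs between the two edges.
\medskip

Fix $\kk$, and condition on the projection of the sample to $V$. The second coordinates are then independent and uniform, and the conditional law of the layer types for $M_{e}$ does not depend on $e$. It is therefore enough to find an edge $e$, depending on the projection, such that each sample with this projection has the same $(s,k)$-clusters in $M$ and in $M_{e}$, for all $s$ and all $k \in \kk$.

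If the projection misses a vertex, take an edge at that vertex. Otherwise, let $W_{i}$ be the number of sample points over $\{0, \dots ,i\}$. The $j+1$ open intervals $(W_{i-2},W_{i})$ for $i=2,4, \dots ,2j+2$ are disjoint, so one of them contains no member of $\kk$. Take $e=\{i-1,i\}$ for this $i$.

The two metrics differ only on pairs over $e$, whose distances are $s_{\pm} = 1+\eta(3c(i-1,i) \pm 1)$. We need only consider $s_{-} \leq s < s_{+}$. For such $s$, in either metric, all pairs over $\{0, \dots ,i\}$ are within distance $s$, except for some pairs over $e$. None of these points is within $s$ of a point over a larger vertex.

The only balls which depend on the metric are centred over $i-1$ or $i$. They have more than $W_{i-2}$ and at most $W_{i}$ points. Since $k \leq W_{i-2}$ or $k \geq W_{i}$, the core points are the same for both metrics. If any point over $\{0, \dots ,i\}$ is core, then the points over $0$ are core, and they join all such core points into one cluster. The clusters therefore agree.
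\end{proof}

Theorems \ref{th euclid} and \ref{th lower} place the number of simultaneous density parameters that is needed in $\R^{D}$ between $\lfloor (D-1)/4 \rfloor$ and $2^{D+1}$. Its true rate of growth is open.

\begin{remark}\label{rem branch}
Cardinalities cannot be omitted from Theorem \ref{th euclid}. Take four points $a,a',b,b'$ with the uniform measure. Let the four distances between $\{a,a'\}$ and $\{b,b'\}$ be distinct, and smaller than two numbers $c_{1}<c_{2}$. Set $d(a,a')=c_{1}$ and $d(b,b')=c_{2}$ in $M$, and exchange these two values in $M'$. The spaces are not isometric, since an isometry would fix each of the four mixed pairs. Both embed in $\R^{3}$ if all distances are close to $1$.

Match a sample of $M$ which lies in $\{a,a'\}$ or in $\{b,b'\}$ with the isometric sample of $M'$ in the other pair. Match every other sample with itself. In the latter case the clusters agree for $s<c_{1}$. For $s \geq c_{1}$, in either space, some sample point is within $s$ of all the others, so there is exactly one $(s,k)$-cluster if $k<n$ and none otherwise.

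Matched samples thus have isomorphic functors $(s,k) \mapsto \pi_{0}L_{s,k}(X_{n})$. In particular, the branch point posets of \cite{Jardine}, labelled by their distance parameters and taken jointly for all $k$, have the same laws for $M$ and $M'$.
\end{remark}

\end{document}
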